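# Storage or rerun: lower bounds for the iterative computation of negative curvature directions

Claude

*Autonomous unpublished manuscript*

**Abstract** In exact arithmetic, Conjugate Gradient schemes compute a negative curvature direction of a symmetric $n\times n$ matrix with a few stored vectors and no rerun. They take at most $k$ steps if the matrix has $k$ distinct eigenvalues. We prove that, in the worst case, no algorithm retains this property when storage is counted in bits. The algorithm may be randomized and receives exact matrix–vector products. Let $S\ge n$ be its storage, and let the eigenvalues have moduli in $[1/\kappa,1]$.

If $n\ge Ck^2$ and $k^C\le\kappa\le e^k$, where $C$ is an absolute constant, then finding one negative curvature direction takes $\Omega(\min\{n/k,\ nk^2\ln\kappa/(S\ln^2k)\})$ products. The same bound holds for positive definite linear systems. It also holds with unlimited storage if every multiplied vector is specified by $S$ bits. In that model its second term is attained for negative curvature, up to a factor $\ln^2k$ and $O(k)$ further products, when $S\ge Cn\ln(n\kappa)$.

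If $\kappa\ge C\ln^2n$, then generating a full set of conjugate directions, a basis of a maximal negative subspace, or a tridiagonalizing basis of accuracy $1/\kappa$ takes $\Omega(n\min\{\sqrt\kappa/\ln n,\ n^2/(S\ln^4n)\})$ products. This holds even if each vector is discarded as soon as it is produced.

**Keywords** Conjugate gradient method · Negative curvature directions · Finite termination · Finite precision · Time–space tradeoffs

## 1 Introduction

This paper concerns the resources needed to compute a negative curvature direction of a large symmetric matrix $A$, that is, a vector $d$ with $d^TAd<0$. In truncated Newton methods $A$ is the Hessian, and it is available only through matrix–vector products. Such directions are used there to force convergence to second order critical points.

The Lanczos process supplies them at a price. After $k$ steps one may form $d$ from the stored $n\times k$ basis [14], or regenerate the basis by running the recurrence again [10]. Fasano and Roma [9] set out to avoid both costs. They showed that a planar Conjugate Gradient (CG) scheme yields a tridiagonal decomposition of $A$, from which $d$ can be accumulated in four additional vectors. Their analysis is in exact arithmetic and assumes that the scheme completes $n$ steps. A related method based on SYMMBK is given in [8]. Royer, O'Neill and Wright [20] showed that CG, applied to a shifted matrix with a random right hand side, detects negative curvature as early as the Lanczos process. Their bounds of the form $\min\{n,\cdot\}$ also rest on finite termination.

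In floating point arithmetic the Lanczos vectors lose orthogonality [19], and finite termination is lost with it. Greenbaum [11] showed that the computed recurrence behaves like an exact one for a larger matrix, whose eigenvalues lie in tiny intervals around those of $A$. Musco, Musco and Sidford [18] exhibited matrices with few eigenvalues for which every residual polynomial that is small on these intervals has high degree. These results describe particular recurrences. They do not exclude that another recurrence, pivoting rule or encoding of the vectors could do with few bits what CG does with a few exact vectors.

In this paper we exclude this possibility, for arbitrary randomized algorithms with exact products. Let $T$ be the number of products and $S\ge n$ the number of stored bits, and let the eigenvalues have moduli in $[1/\kappa,1]$.

The first result concerns *one direction*. For matrices with $k$ distinct eigenvalues, where $n\ge Ck^2$ and $k^C\le\kappa\le e^k$, we prove the worst case bound

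$$T\ \ge\ c\,\min\Big\{\frac nk,\ \frac{nk^2\ln\kappa}{S\ln^2k}\Big\}. \tag{1.1}$$

Take $n\ge k^3$ and $\kappa=k^C$, and ignore logarithms. Then a method that terminates in $O(k)$ steps stores at least $nk$ bits, the size of the Lanczos basis. A method that stores a few vectors of short words needs $k^2$ products, the cost of $k$ reruns.

The second result concerns the *complete $n$-step process* assumed in [9]. For $\kappa\ge C\ln^2n$, generating $n$ approximately conjugate directions, or the vectors of a tridiagonalization of accuracy $1/\kappa$, requires in the worst case

$$T\ \ge\ c\,n\,\min\Big\{\frac{\sqrt\kappa}{\ln n},\ \frac{n^2}{S\ln^4n}\Big\}. \tag{1.2}$$

For $\kappa\ge n^2$ this reads $TS\ge cn^3/\ln^4n$. On the same matrices, exact arithmetic needs $n$ products and $O(n)$ real numbers.

Known matrix–vector lower bounds [3, 4, 6, 21] leave storage unrestricted, so they cannot exceed the number of steps of exact CG. Tradeoffs between memory and queries are known for nonsmooth convex minimization [15, 16], and for matrix problems in which entries are read one at a time [1]. To our knowledge, (1.1) and (1.2) are the first bounds that separate exact CG from all algorithms with exact products and few bits.

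Several ingredients are borrowed. The storage model is that of [22]. The geometric spectrum and the weighted potential in Lemma 3.3 follow the idea of [18]. Lemma 3.1 is a variant of the reduction to block Krylov methods in [4]. The Gaussian conditioning in Lemma 4.1 is of the kind used in [3, 21]. The division of a computation into segments is due to Borodin and Cook [2], and Proposition 4.4 plays the role of the orthogonal vector game of [15].

The paper is organized as follows. Sect. 2 defines the methods under study. Sect. 3 proves (1.1) and Sect. 4 proves (1.2); each ends with an upper bound. Sect. 5 states what remains open.

As regards notation, $\|\cdot\|$ is the Euclidean or spectral norm. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, and $X^+$ is its pseudoinverse. The letters $c$ and $C$ denote a sufficiently small and a sufficiently large positive absolute constant. A matrix is *Gaussian* if its entries are independent centered normal variables of equal variance.

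## 2 Methods with limited storage

### 2.1 The model

A *method with storage $S$* has states $m_t\in\{0,1\}^S$, with $m_1$ fixed, and a random string $\omega$ independent of $A$. Its step $t=1,\dots,T$ is

$$x_t=\varphi_t(m_t,\omega),\qquad m_{t+1}=\psi_t(m_t,Ax_t,\omega). \tag{2.1}$$

The maps $\varphi_t,\psi_t$ are arbitrary measurable maps, and may depend on all the parameters of the problem. The product $Ax_t$ is exact. Neither $\omega$ nor the workspace used within a step is charged.

The vectors that the method returns must occur, in order, among $x_1,\dots,x_T$. This convention costs at most one step per returned vector. Returned vectors need not be kept.

A *method with $S$-bit vectors* has unlimited storage. Its only restriction is that $x_t$ belongs to a set of at most $2^S$ vectors, determined by $t$ and $\omega$. Every method with storage $S$ is of this kind.

We write $\mathcal A(n,\kappa)$ for the set of symmetric $n\times n$ matrices whose eigenvalues have moduli in $[1/\kappa,1]$. A method *solves* a problem if it succeeds with probability at least $1/2$ on every admissible matrix. In the lower bounds the matrix is random, so by averaging we may fix $\omega$ and treat the method as deterministic.

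### 2.2 Standard facts

**(F1)** If $G$ is a $p\times q$ Gaussian matrix of variance one and $p\ge q$, then its singular values lie in $[\sqrt p-\sqrt q-t,\ \sqrt p+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$ [5].

**(F2)** For the same $G$ the following hold, with independent factors in each product [17].

- $\det(G^TG)$ is distributed as $\prod_{i=1}^q\chi^2_{p-q+i}$.
- If $Y$ is fixed and has $j$ orthonormal columns, then $1/\det(Y^T(G^TG)^{-1}Y)$ is distributed as $\prod_{i=1}^j\chi^2_{p-q+i}$.
- If $G_0$ consists of $p_0$ rows of $G$, with $q\le p_0<p$, then $\det(G_0^TG_0)/\det(G^TG)$ is distributed as $\prod_{i=1}^q\mathrm{Beta}\big(\frac{p_0-i+1}2,\frac{p-p_0}2\big)$.

**(F3)** Suppose that products of a random matrix and of its transpose are revealed one at a time. Each multiplied vector may depend on the earlier answers and on independent randomness. If the matrix is Gaussian, then its block between the orthogonal complements of the left and right multiplied vectors is, conditionally, still Gaussian with the same variance. If it is Haar orthogonal, then it is known on a subspace, and conditionally it is a uniform isometry from the complement of that subspace to the complement of its image. Both statements follow from orthogonal invariance, by induction on the number of products.

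## 3 Computation of one negative curvature direction

Let $A\in\mathcal A(n,\kappa)$ have at most $k$ distinct eigenvalues. We consider two problems.

(a) Given that $A$ has a negative eigenvalue, return $d$ with $d^TAd<0$.

(b) Given that $A$ is positive definite, return $x$ with $\|Ax-e_1\|\le1/4$.

In exact arithmetic CG solves (b) within $k$ steps. It also solves (a) within $k$ steps almost surely, if applied to $A+I/(2\kappa)$ with a Gaussian right hand side. Indeed, the Krylov subspace becomes invariant by then and contains a leftmost eigenvector, so some pivot is nonpositive.

In Sects. 3.1–3.3 we assume

$$k\ge2,\qquad k^C\le\kappa\le e^k,\qquad n\ge Ck^2,\qquad S\ge n. \tag{3.1}$$

These conditions force $k$ to be large. Put

$$h=\frac{\ln\kappa}{2k}\in\Big[\frac1k,\frac12\Big],\qquad w=\Big\lfloor\frac n{2k}\Big\rfloor .$$

Let $\Lambda$ be diagonal. It has the eigenvalues $\lambda_a=e^{-ah}$, $a=1,\dots,k-1$, each of multiplicity $w$, and the eigenvalue $\lambda_0=0$, of multiplicity $n_0\ge n/2$. Note that $\lambda_a\ge\kappa^{-1/2}$ for $a\ge1$.

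Let $H=U\Lambda U^T$ with $U$ Haar orthogonal, and let $\Pi_a$ be the spectral projectors of $H$. We use $A=H-I/\kappa$ in (a) and $A=H+I/\kappa$ in (b). Both are admissible, and a product with $A$ is equivalent to a product with $H$.

Fix a deterministic method with $S$-bit vectors and $T\le w/16$ steps, and put $\mathcal W=\mathrm{span}\{x_1,\dots,x_T\}$. We shall show that success forces $\mathcal W$ to contain about $k$ eigenvectors of $H$, each to about $k$ digits. Such a subspace cannot be described by much fewer than $nk^2$ bits.

### 3.1 A polynomial representation of an arbitrary method

Given an $n\times T$ matrix $G$, let $G_a$ be the block of its rows that corresponds to $\lambda_a$. For a vector polynomial $f\in\mathbb R[z]^T$, let $\Phi(f)\in\mathbb R^n$ be the vector whose block $a$ is $G_af(\lambda_a)$. Thus $\Phi(zf)=\Lambda\Phi(f)$. Define the divided difference

$$(\Delta_af)(z)=\frac{f(z)-f(\lambda_a)}{z-\lambda_a}.$$

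**Lemma 3.1** *On an enlarged probability space there are an $n\times T$ Gaussian matrix $G$ of variance $1/w$ and a subspace $\mathcal F\subset\mathbb R[z]^T$ with the following properties. The elements of $\mathcal F$ have degree less than $T$, the map $U\Phi$ is a bijection from $\mathcal F$ to $\mathcal W$, and $\Delta_a\mathcal F\subset\mathcal F$ for every $a$.*

*Proof* We construct subspaces $\mathcal K_t$ of dimension at most $2t$, on which $U^T$ has been revealed, starting from $\mathcal K_0=\{0\}$.

At step $t$ choose, as a function of the past, a unit vector $v_t\perp\mathcal K_{t-1}$ with $x_t\in\mathcal K_{t-1}+\mathrm{span}\{v_t\}$. Draw an independent Gaussian vector of variance $1/w$, with components $\gamma'\in\mathcal K_{t-1}$ and $\gamma''\in\mathcal K_{t-1}^\perp$. Put $g_t=\gamma'+\|\gamma''\|v_t$. By (F3), given the past, $U^Tv_t$ is uniform on the unit sphere of $(U^T\mathcal K_{t-1})^\perp$. Hence $U^Tg_t$ is Gaussian of variance $1/w$ and independent of the past.

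Now reveal $U^Tv_t$, which determines $U^Tx_t$. Then reveal $U(\Lambda U^Tx_t)=Hx_t$, and put $\mathcal K_t=\mathcal K_{t-1}+\mathrm{span}\{g_t,Hx_t\}$.

The matrix $G=U^T(g_1\cdots g_T)$ is therefore Gaussian. Almost surely,

$$x_t\in\mathrm{span}\{g_1,\dots,g_t,Hx_1,\dots,Hx_{t-1}\}\qquad\text{for all }t.$$

Consequently $x_t=U\Phi(f_t)$ for polynomials of the form

$$f_t=c_t+z\sum_{i<t}\beta_{it}f_i,\qquad c_t\in\mathbb R^T .$$

When $x_t$ is a combination of the earlier $x_i$, we take for $f_t$ the same combination of the $f_i$. Then $U\Phi$ is a bijection from $\mathcal F=\mathrm{span}\{f_t\}$ to $\mathcal W$, and $\deg f_t<t$. Finally, $\Delta_a$ annihilates constants and $\Delta_a(zf)=f+\lambda_a\Delta_af$. Induction on $t$ gives $\Delta_af_t\in\mathcal F$. □

### 3.2 Two estimates

For $P\ge2\ln k$, call an index $a\ge1$ *resolved* if $\mathcal W$ contains a unit vector $y$ with $\|y-\Pi_ay\|\le e^{-P}$. The next lemma is the only place where the restriction to $S$ bits is used.

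**Lemma 3.2** *With probability at least $1-e^{-n/6}$, at most $30\,TS/(nP)$ indices are resolved.*

*Proof* Let $W$ be an orthonormal basis of a fixed subspace of dimension at most $T$. By (F2), $\det(W^T\Pi_0W)$ is a product of at most $T$ independent $\mathrm{Beta}(u,v)$ variables, with $u\ge3n/16$ and $u+v\le n/2$. For $\alpha=\lfloor n/16\rfloor$, the moment of order $-\alpha$ of each factor is

$$\prod_{j=1}^\alpha\frac{u+v-j}{u-j}\le4^\alpha .$$

There are at most $2^{TS}$ possible sequences $(x_1,\dots,x_T)$. We apply Markov's inequality to each of them, using $S\ge n$ and $\alpha\ge n/32$. Except with probability

$$2^{TS}\big(4^Te^{-30TS/n}\big)^\alpha\le e^{-TS/6},$$

an orthonormal basis $W$ of the actual subspace $\mathcal W$ satisfies

$$\det(W^T\Pi_0W)\ge e^{-30TS/n}. \tag{3.2}$$

Suppose that $\ell$ indices are resolved, and put $\eta=e^{-P}\le k^{-2}$. Let $Y$ have the corresponding vectors $y$ as columns. Their projections $\Pi_ay$ are mutually orthogonal, so $s_\ell(Y)\ge1-\eta-\eta\sqrt k\ge1/2$. Moreover $\|\Pi_0Y\|\le\eta\sqrt k$. Hence $\ell$ eigenvalues of $W^T\Pi_0W$ are at most $4k\eta^2\le\eta$, and the others are at most one. Now (3.2) gives $P\ell\le30TS/n$. □

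**Lemma 3.3** *Let $0<h\le1$ and $Q\ge1$, and let $\mu_1,\dots,\mu_m>0$ satisfy $\mu_{i+1}\le e^{-h}\mu_i$. Let $p$ be a polynomial of degree at most $T$ with $p(0)=1$. Suppose that $|p|\le1/2$ on every circle $|z-\mu_i|=e^{-Q}\mu_i$. Then, with $\beta=Q+1/h$,*

$$m\le10\sqrt{\beta/h}\ \ln(48\beta T).$$

*Proof* Put $J=\lceil9\sqrt{\beta/h}\,\rceil\le10\sqrt{\beta/h}$ and $\theta=e^{1/J}$. Since $J\ge9/h$, we have $\theta\le e^{h/2}$.

Write $p(z)=\prod_\xi(1-z/\xi)$. Fix a root $\xi$ and put $x=|\xi|$. By Jensen's formula, the mean of $\ln|1-z/\xi|$ on the $i$th circle is at least

$$l_i=\ln\max\{|1-\mu_i/x|,\ e^{-Q}\mu_i/x\}.$$

Considering separately $\mu_i/x\ge1/2$ and $\mu_i/x<1/2$ gives $l_i\ge-2Q$.

Let $j$ be the number of indices with $\mu_i>x$, and put $\phi(r)=-\ln(1-e^{-hr})$. For $r\ge1$, whenever the indices are in range,

$$l_{j-r}\ge hr-\phi(r),\qquad l_{j+1+r}\ge-\phi(r).$$

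Expanding the logarithm gives

$$\sum_{r\ge1}\theta^r\phi(r)\le\sum_{s\ge1}\frac1s\sum_{r\ge1}e^{-hr(s-1/2)}\le\frac1h\sum_{s\ge1}\frac1{s(s-1/2)}\le\frac3h .$$

We use $l_i\ge-2Q$ for $i=j,j+1$, and obtain

$$\sum_{i=1}^m\theta^il_i\ \ge\ \theta^j\Big(h\sum_{1\le r<j}r\theta^{-r}-12\beta\Big).$$

If $j>J$, the bracket is at least $hJ^2/(2e)-12\beta\ge0$. If $j\le J$, the right hand side is at least $-12e\beta\ge-33\beta$.

Now sum over the roots. The mean of $\ln|p|$ on each circle is at most $-\ln2$, so $-33\beta T\le-\theta^m\ln2$. Thus $e^{m/J}\le48\beta T$. □

### 3.3 The lower bound

**Theorem 3.4** *Assume (3.1). Every method with $S$-bit vectors that solves (a), or that solves (b), satisfies*

$$T\ge c\,\min\Big\{\frac nk,\ \frac{nk^2\ln\kappa}{S\ln^2k}\Big\}.$$

*In particular, this holds for every method with storage $S$.*

*Proof* Suppose that $T$ is smaller than the stated bound. Then $T\le w/16$ and $T\le k^3$. Put

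$$P=\frac{120\,TS}{nk}+2\ln k .$$

Each of the following three events has probability at least $0.9$.

First, by Lemma 3.2, at most $k/4$ indices are resolved. Then at least $k/4$ indices $a\ge1$ are unresolved.

Second, by (F1) and $n\le4kw$, the matrix of Lemma 3.1 satisfies

$$\tfrac12\|y\|\le\|G_ay\|\le4\sqrt k\,\|y\|\qquad\text{for all }a\ge0\text{ and }y\in\mathbb R^T. \tag{3.3}$$

The failure probability here is at most $2ke^{-w/32}$.

Third, $\|\Pi_0e_1\|\ge1/2$, since $\|\Pi_0e_1\|^2$ has mean at least $1/2$ and variance $O(1/n)$.

We may therefore fix an outcome in which these events hold and the method succeeds.

*The returned vector.* In both problems the returned vector $x$ is nonzero and satisfies

$$x^THx\le5\|x\|^2/\kappa. \tag{3.4}$$

This is immediate in (a). In (b) we have $\|\Pi_0x\|/\kappa=\|\Pi_0Ax\|\ge1/4$, and so $x^THx\le x^TAx\le\frac54\|x\|\le5\|x\|^2/\kappa$.

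*Divided differences at an unresolved index.* Equip $\mathcal F$ with the norm $\|f\|_*=\|\Phi(f)\|$. By (3.3), $\|f(\lambda_a)\|\le2\|f\|_*$. Let $a\ge1$ be unresolved. For $b\ne a$ we have $|\lambda_b-\lambda_a|\ge(1-e^{-h})\lambda_a\ge\lambda_a/(2k)$. Therefore

$$\|G_b(\Delta_af)(\lambda_b)\|\le\frac{\|G_bf(\lambda_b)\|+\|G_bf(\lambda_a)\|}{|\lambda_b-\lambda_a|}\le\frac{18k^{3/2}}{\lambda_a}\|f\|_* .$$

This bounds every block of $\Phi(\Delta_af)$ except block $a$. The vector $U\Phi(\Delta_af)$ lies in $\mathcal W$ and $a$ is unresolved, so the other blocks carry at least a fraction $e^{-P}$ of its norm. Hence

$$\|\Delta_af\|_*\le\frac{18k^2e^P}{\lambda_a}\|f\|_*\qquad\text{for all }f\in\mathcal F. \tag{3.5}$$

Put $Q=P+4\ln k$. Taylor's formula reads $f(z)=\sum_j(z-\lambda_a)^j(\Delta_a^jf)(\lambda_a)$. For complex $z$ with $|z-\lambda_a|\le e^{-Q}\lambda_a$, inequality (3.5) gives

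$$\|f(z)-f(\lambda_a)\|\le2\sum_{j\ge1}\Big(\frac{18}{k^2}\Big)^j\|f\|_*\le\frac{72}{k^2}\|f\|_* . \tag{3.6}$$

*A scalar polynomial.* Let $f\in\mathcal F$ represent $x/\|x\|$. By (3.4),

$$\sum_{a\ge1}\|G_af(\lambda_a)\|^2\le5\kappa^{-1/2}.$$

Thus $\|f(\lambda_a)\|\le5\kappa^{-1/4}$ for $a\ge1$. Also $\|G_0f(0)\|\ge1/2$, so $\|f(0)\|\ge1/(8\sqrt k)$.

The polynomial $p(z)=f(0)^Tf(z)/\|f(0)\|^2$ has degree less than $T$, and $p(0)=1$. By (3.6), on the circle $|z-\lambda_a|=e^{-Q}\lambda_a$ of any unresolved index,

$$|p(z)|\le8\sqrt k\,\big(5\kappa^{-1/4}+72k^{-2}\big)\le\tfrac12 .$$

Lemma 3.3, applied to the unresolved eigenvalues, yields

$$\frac k4\le10\sqrt{\beta/h}\,\ln(48\beta T),\qquad \beta=\frac{120\,TS}{nk}+6\ln k+\frac{2k}{\ln\kappa}. \tag{3.7}$$

*Conclusion.* The assumed bound on $T$ and the inequality $\ln\kappa\ge C\ln k$ give

$$\beta\le\gamma\,\frac{k\ln\kappa}{\ln^2k},\qquad\gamma=120c+\frac6C .$$

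Hence $\sqrt{\beta/h}\le\sqrt{2\gamma}\,k/\ln k$ and $48\beta T\le k^6$. The right hand side of the inequality in (3.7) is then at most $60\sqrt{2\gamma}\,k$. This is less than $k/4$ when $c$ is small and $C$ is large, a contradiction. □

### 3.4 Methods that attain the bound

**Proposition 3.5** *Let $k\le n$ and $\kappa\ge2$. Problem (a) is solved by*

(i) *a method with $O(k)$ steps and storage $O(nk\ln\kappa+n\ln n)$;*

(ii) *for every $S\ge Cn\ln(n\kappa)$, a method with $S$-bit vectors and $O(k+nk^2\ln\kappa/S)$ steps.*

*Proof* Put $L=\lceil C(k\ln\kappa+\ln n)\rceil$ and $\epsilon=\kappa^{-2k-1}/(2n)$. Draw $y_0$ uniformly from $\{\pm1\}^n$. Let $y_{j+1}$ be $Ay_j$ with its entries rounded to multiples of $2^{-L}$. Then $\|y_j-A^jy_0\|\le j\sqrt n\,2^{-L}$.

For $u\in\mathbb R^k$ with $\sum|u_j|\le2^{k+1}$, put

$$d(u)=\sum_{j=0}^{k-1}u_jA^jy_0,\qquad E(u)=d(u)^T\Big(A+\frac I{2\kappa}\Big)d(u).$$

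The numbers $y_0^Ty_j$, $j<2k$, determine $E(u)$ to within $\epsilon/8$.

Let $v$ be a unit leftmost eigenvector. Conditioning on all entries of $y_0$ except the one where $|v_i|$ is largest shows that $|v^Ty_0|\ge n^{-1/2}$ with probability at least $1/2$. In that event, let $u$ be the coefficients of $\prod(z-\lambda)$, taken over the distinct positive eigenvalues. Then $d(u)$ lies in the negative eigenspace and $\|d(u)\|\ge\kappa^{-k}n^{-1/2}$. Hence $E(u)\le-\epsilon$. Rounding $u$ to multiples of $2^{-L}$ changes $E(u)$ by at most $\epsilon/8$.

The method selects any such rounded $u$ whose computed value is at most $-3\epsilon/4$. Then $E(u)\le-\epsilon/2$. Thus $\|d(u)\|^2\ge\epsilon/2$, and the Rayleigh quotient of $d(u)$ is below $-1/(2\kappa)$.

A second run accumulates $\sum u_jy_j$, which equals $d(u)$ up to a relative error of $1/(100\kappa)$. After normalization and rounding to $O(\ln(n\kappa))$ bits per entry, this is still a negative curvature direction. This proves (i).

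For (ii), split each $y_j$ into $O(1+nL/S)$ vectors of $\lfloor S/n\rfloor$-bit digits, and recover $Ay_j$ by linearity. □

Suppose that the second term in Theorem 3.4 is the smaller one and that $Cn\ln(n\kappa)\le S\le nk\ln\kappa$. Then the number of $S$-bit products needed for (a) is determined up to a factor $O(\ln^2k)$.

## 4 Tridiagonalizations and conjugate directions

We turn to the complete process. Let $A\in\mathcal A(n,\kappa)$ have simple eigenvalues. In each of the following problems the method returns, one at a time, the columns of a matrix $V$.

(c) *Maximal negative subspace.* $V$ has as many columns as $A$ has negative eigenvalues, and $V^TAV$ is negative definite.

(d) *Conjugate directions.* $A$ is positive definite, $V$ is $n\times n$, and $\frac12I\preceq V^TAV\preceq2I$ after some scaling of the columns.

(e) *Tridiagonalization.* $V$ is $n\times n$, $V^TV\succeq\frac12I$, and $\|V^TAV-\Theta\|\le1/\kappa$ for some symmetric tridiagonal $\Theta$.

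In exact arithmetic, CG or the Lanczos process with a Gaussian starting vector solves each of them almost surely, in $n$ steps and with $O(1)$ vectors.

### 4.1 A matrix with many scales

Let $n$ be large and $n^{-2}\le\tau\le1/4$. In this section we put

$$K=16000\ln n,\qquad w=4\lceil160\,n/K^2\rceil .$$

Let $\sigma_a=\tau(1+\frac1{4K})^a$, $a=0,\dots,r-1$, be all the numbers of this form that do not exceed one. Then $r\le11K\ln n$ and $rw\le n/2$.

Let $G=(G_0\cdots G_{r-1})$ be Gaussian of variance $1/n$, with blocks of size $n\times w$. Put $\Sigma=\mathrm{diag}(\sigma_aI_w)$ and

$$H=G\Sigma G^T=\sum_a\sigma_aG_aG_a^T .$$

Consider a deterministic method with unlimited storage that makes $q\le w/4$ products with $H$. Let $W=(w_1\cdots w_q)$ be obtained by orthonormalizing its vectors in order. Whenever a vector depends linearly on the earlier ones, we substitute a new direction. Put $B_a=G_a^TW$.

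**Lemma 4.1** *On an enlarged probability space there are $w\times q$ Gaussian matrices $\Xi_a$ of variance $1/n$, and one strictly upper triangular matrix $N$, such that*

$$B_a(I-\sigma_aN)=\Xi_a\qquad\text{for all }a. \tag{4.1}$$

*Proof* At step $t$ reveal $b_t=G^Tw_t$, and then $G\Sigma b_t=Hw_t$. Let $E_t$ be the orthogonal projector onto $\mathrm{span}\{\Sigma b_i:i<t\}$. Let $\gamma_t$ be an independent Gaussian vector of variance $1/n$. By (F3),

$$\xi_t=(I-E_t)b_t+E_t\gamma_t$$

is Gaussian of variance $1/n$ and independent of the past. Moreover $b_t-\xi_t=\sum_{i<t}N_{it}\Sigma b_i$ for suitable numbers $N_{it}$. Reading this identity by blocks gives (4.1). □

The matrix $N$ depends on the $\Xi_a$ in an arbitrary way, so the estimates below are uniform in $N$. We write $v_j(X)=s_1(X)\cdots s_j(X)$, and recall that $v_j(XY)\le v_j(X)v_j(Y)$ [13].

**Lemma 4.2** *Put $\vartheta=8\sqrt{n/w}$ and let $\Gamma\ge0$. For each $a$, with probability at least $1-e^{-w\Gamma/2}$,*

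$$\prod_i\max\{1,\ s_i(\Xi_a^+)/\vartheta\}\le e^\Gamma. \tag{4.2}$$

*Proof* Put $\alpha=w/4\ge q$ and $R=(n\Xi_a^T\Xi_a)^{-1}$. Let $Y$ be an independent $q\times j$ Gaussian matrix of variance one. Let $Y_0$ contain its coordinates along the $j$ leading eigenvectors of $R$. Then $Y_0$ is a $j\times j$ Gaussian matrix independent of $R$, and

$$\det(Y^TRY)\ge v_j(R)\det(Y_0^TY_0).$$

Taking moments of order $\alpha$ and using (F2) gives

$$\mathbb E\,v_j(R)^\alpha\le\prod_{i=1}^j\frac{\mathbb E(\chi^2_{q-j+i})^\alpha\ \mathbb E(\chi^2_{w-q+i})^{-\alpha}}{\mathbb E(\chi^2_i)^\alpha}.$$

For $1\le\nu\le\alpha$, the moment $\mathbb E(\chi_\nu^2)^\alpha=\prod_{t=0}^{\alpha-1}(\nu+2t)$ lies between $\alpha!$ and $(3\alpha)^\alpha$. For $\nu\ge3\alpha$, we have $\mathbb E(\chi^2_\nu)^{-\alpha}=\prod_{t=1}^\alpha(\nu-2t)^{-1}\le\alpha^{-\alpha}$. Hence $\mathbb E\,v_j(R)^\alpha\le(3e/\alpha)^{\alpha j}$.

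If (4.2) fails, then $v_j(R)>(16/\alpha)^je^{2\Gamma}$ for some $j\ge1$. By Markov's inequality this has probability at most

$$e^{-2\alpha\Gamma}\sum_{j\ge1}(3e/16)^{\alpha j}\le e^{-2\alpha\Gamma}.\qquad\square$$

**Lemma 4.3** *Let $X$ be a nilpotent $q\times q$ matrix with $\prod_i\max\{1,s_i(X)/K\}\le e^\Gamma$. Then, for $\ell\le q$ and $|\zeta|\le1/(4K)$,*

$$v_\ell\big((I-\zeta X)^{-1}\big)\le2^\ell e^{3\Gamma}.$$

*Proof* Use the singular value decomposition to write $X=X_0+X_1$, with $\|X_0\|\le K$ and $s_i(X_1)=\max\{0,s_i(X)-K\}$. For complex $|\zeta|\le1/(2K)$ we have $\|(I-\zeta X_0)^{-1}\|\le2$ and

$$I-\zeta X=(I-\zeta X_0)F(\zeta),\qquad F(\zeta)=I-\zeta(I-\zeta X_0)^{-1}X_1 .$$

Since $s_i(F)\le1+s_i(X_1)/K$, we have $v_j(F)\le e^\Gamma$ for every $j$.

Nilpotency gives $\det(I-\zeta X)=1$, so $\det F$ has no zero in this disc. Thus $\Gamma-\ln|\det F|$ is nonnegative and harmonic there, with value $\Gamma$ at the origin. Harnack's inequality bounds it by $3\Gamma$ for $|\zeta|\le1/(4K)$. For such $\zeta$,

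$$v_\ell(F^{-1})=v_{q-\ell}(F)/|\det F|\le e^{3\Gamma},$$

and the claim follows. □

Put $\delta=\tau/(4e^7K)^2$. Call a subspace *flat* if $x^THx\le\delta\|x\|^2$ on it.

**Proposition 4.4** *Let $q\le\min\{w/4,\ \ell/\sqrt\tau\}$. The probability that $\|G\|\le3$ and that the range of $W$ contains a flat subspace of dimension $\ell$ is at most $re^{-w\ell/2}$.*

*Proof* By Lemma 4.2, it suffices to derive a contradiction when, in addition, (4.2) holds for all $a$ with $\Gamma=\ell$.

Let $WZ$ be an orthonormal basis of the flat subspace. Then $\|B_aZ\|^2\le\delta/\sigma_a\le\delta/\tau$. Put

$$M(z)=(I-zN)^{-1},\qquad p(z)=\det\big(Z^TM(z)Z\big).$$

Complete $Z$ to an orthonormal basis of $\mathbb R^q$. Since $\det(I-zN)=1$, Jacobi's identity shows that $p(z)$ is the complementary minor of $I-zN$ in that basis. So $p$ is a polynomial of degree at most $q$, and $p(0)=1$.

By (4.1), $M(\sigma_a)=\Xi_a^+B_a$. The matrix $X=M(\sigma_a)-I$ is nilpotent, and $s_i(X)\le1+3s_i(\Xi_a^+)$. Since $1+3\vartheta\le K$, it satisfies the hypothesis of Lemma 4.3.

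Every $z\in[\tau,1]$ has the form $\sigma_a(1+\zeta)$ with $0\le\zeta\le1/(4K)$. For such $z$ we have $I-\zeta X=(I-zN)M(\sigma_a)$, and hence

$$M(z)Z=(I-\zeta X)^{-1}\,\Xi_a^+\,B_aZ .$$

It follows that

$$|p(z)|\le v_\ell(M(z)Z)\le2^\ell e^{3\ell}\cdot K^\ell e^\ell\cdot(\delta/\tau)^{\ell/2}=(2e^3)^{-\ell}\qquad\text{on }[\tau,1].$$

The extremal property of the Chebyshev polynomials now gives

$$1=p(0)\le\Big(\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)^q(2e^3)^{-\ell}\le e^{3q\sqrt\tau}(2e^3)^{-\ell}\le2^{-\ell},$$

which is impossible. □

### 4.2 The lower bound

**Theorem 4.5** *Let $n\ge C$, $\kappa\ge C\ln^2n$ and $S\ge n$. Every method with storage $S$ that solves one of (c), (d), (e) satisfies*

$$T\ge c\,n\,\min\Big\{\frac{\sqrt\kappa}{\ln n},\ \frac{n^2}{S\ln^4n}\Big\}.$$

*Proof* We may assume $T\le n^2$. Choose $\tau$ so that $\delta=320/\min\{\kappa,n^2\}$. Then $n^{-2}\le\tau\le1/4$.

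Fix a diagonal matrix $D$ with distinct entries in $[1,2]$. Take $A=H/10+D/\kappa$ in (d), and $A=H/10-D/\kappa$ in (c) and (e). The discriminant of $A$ is a polynomial in $G$ that does not vanish at $G=0$. So the eigenvalues of $A$ are almost surely simple.

By (F1), with probability at least $0.9$ the singular values of $G$ lie in $[1/5,3]$. Then the nonzero eigenvalues of $H$ lie in $[\tau/25,9]$, and its kernel has dimension at least $n/2$. By Weyl's inequalities $A\in\mathcal A(n,\kappa)$. In (c) and (e) at least $n/2$ eigenvalues of $A$ are negative, and in (d) at least $n/2$ are at most $2/\kappa$. In particular $T\ge n/2$.

Fix $\omega$ so that this event and the success of the method hold together with probability at least $0.45$. Put

$$\ell=\lceil4S/w\rceil,\qquad q=\big\lfloor\min\{w/4,\ \ell/\sqrt\tau\}\big\rfloor .$$

Divide the steps into $m=\lceil T/q\rceil\le2T/q$ consecutive segments of length at most $q$. A segment started from a prescribed state is a deterministic method, to which Proposition 4.4 applies. There are $m2^S$ such methods, and $m2^Sre^{-2S}<0.1$. So there is a successful outcome in which the vectors of no segment span a flat subspace of dimension $\ell$.

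Let $V_j$ consist of the columns of $V$ produced in segment $j$. Let $\ell_j\le\ell-1$ be the largest dimension of a flat subspace of its range. We claim that

$$m\ell\ge n/32. \tag{4.3}$$

*Problem (c).* The columns of $V$ are independent, and $x^THx\le20\|x\|^2/\kappa$ on their span. Thus $\sum\ell_j\ge n/2$.

*Problem (d).* Scale the columns as in (d). Then $VV^T\succeq\frac12A^{-1}$, so $\mathrm{tr}(V^TV)\ge n\kappa/8$. Also $\|V\|^2\le2\kappa$. Let $n_j$ be the number of singular values of $V_j$ whose square is at least $\kappa/16$. Then

$$n\kappa/8\le2\kappa\sum_jn_j+n\kappa/16,$$

so $\sum n_j\ge n/32$. Let $y$ lie in the span of the corresponding right singular vectors, and put $x=V_jy$. Then

$$x^THx\le10\,x^TAx\le20\|y\|^2\le320\|x\|^2/\kappa .$$

Hence $\ell_j\ge n_j$.

*Problem (e).* By Sylvester's law, $V^TAV$ has at least $n/2$ negative eigenvalues. So $\Theta$ has at least $n/2$ eigenvalues below $1/\kappa$. Let $\Theta_j$ be its diagonal block corresponding to $V_j$. The difference $\Theta-\mathrm{diag}(\Theta_j)$ is a sum of at most $m-1$ symmetric matrices, each with at most one negative eigenvalue. Therefore the blocks $\Theta_j$ have together at least $n/2-m$ eigenvalues below $1/\kappa$.

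Let $y$ lie in the corresponding eigenspace of $\Theta_j$, and put $x=V_jy$. Then $x^TAx\le2\|y\|^2/\kappa\le4\|x\|^2/\kappa$, so $x^THx\le60\|x\|^2/\kappa$. Hence $\sum(\ell_j+1)\ge n/2$.

This proves (4.3) in all three cases. Since $\ell\le5S/w$, we conclude that

$$T\ge\frac{nq}{64\,\ell}\ge\frac n{128}\min\Big\{\frac{w^2}{20S},\ \frac1{\sqrt\tau}\Big\}.$$

Here $w$ is of order $n/\ln^2n$, and $1/\sqrt\tau$ is of order $\min\{\sqrt\kappa,n\}/\ln n$. Since $n/\ln n\ge n^2/(S\ln^4n)$, the theorem follows. □

### 4.3 A method that attains the first term

**Proposition 4.6** *For $\kappa\ge2$, problem (d) is solved by a deterministic method with $O(n\sqrt\kappa\ln\kappa)$ steps and storage $O(n\ln(n\kappa))$.*

*Proof* The function $z^{-1/2}$ is analytic and bounded by $\sqrt{2\kappa}$ inside the ellipse with foci $1/\kappa$ and $1$ that passes through $1/(2\kappa)$. So its Chebyshev coefficients on $[1/\kappa,1]$ are $O(\sqrt\kappa\,(1+c/\sqrt\kappa)^{-j})$. A truncation $p$ of degree $g=O(\sqrt\kappa\ln\kappa)$ has error at most $1/20$.

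Compute and return $p(A)e_1,\dots,p(A)e_n$ in turn, by the three-term Chebyshev recurrence. A rounding error propagates through a Chebyshev polynomial of the second kind, so it grows by a factor of at most $g+1$. Thus $O(\ln(n\kappa))$ bits per entry give $\|V-p(A)\|\le1/20$. Then $\|A^{1/2}V-I\|\le1/10$, which implies (d). □

For $S\ge Cn\ln(n\kappa)$ and $C\ln^2n\le\kappa\le(n^2/S)^2$, it is therefore optimal, up to logarithms, to run a separate recurrence for every conjugate direction.

## 5 Conclusions

The alternative between storing a matrix and rerunning the recurrence can be avoided in exact arithmetic, as in [9]. We have shown that it returns, for every algorithm, once storage is counted in bits. Up to logarithmic factors, for polynomially large $\kappa$ and in the ranges stated, storage times products is at least $nk^2$ for one direction of a matrix with $k$ distinct eigenvalues, and at least $n^3$ for the complete decomposition. Both are worst case statements. They are compatible with the good behavior of short recurrences on many matrices, and with the exact arithmetic theory of [7, 9, 12].

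Two questions remain open. First, Theorem 3.4 improves on the $k$ steps of exact CG only for $k=O(\sqrt n)$, and Theorem 4.5 concerns many directions. We have not proved that a *single* negative curvature direction can require more than $n$ products under limited storage. Second, Proposition 3.5(ii) uses unlimited storage. With storage much smaller than $nk$, the true cost of one direction may be larger than (1.1).
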